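\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arsinh}{arsinh}

\title{A short proof of the minimax rates for sparsity testing and estimation in the Gaussian vector model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y$ be a Gaussian vector with mean $\theta$ and known noise level. Carpentier and Verzelen determined the minimax separation distances for testing $\|\theta\|_0\leq k$, and showed that a single estimator of $\|\theta\|_0$ attains all of them. We give a short, self-contained proof, valid for every dimension and every sparsity. The lower bound uses Lagrange interpolation at the points $b^2+j^2$ and priors with one active coordinate per block. The upper bound uses two families of statistics whose expectations never exceed $\|\theta\|_0$, and controls their fluctuations by Chebyshev's inequality. The guarantees for testing and for estimation then follow from one inequality.
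\end{abstract}

\section{Introduction}

The number of non-zero components of a signal cannot be bounded from above using noisy data, since very small components leave no visible trace. It can be bounded from below, and one can ask how large the components missed by such a bound may be. Carpentier and Verzelen~\cite{CV} answered this question, up to constants, in the model
\begin{equation}\label{eq:model}
Y_i=\theta_i+\sigma\epsilon_i\ ,\qquad i=1,\ldots,n\ ,
\end{equation}
where $\theta\in\bbR^n$ is unknown, $\sigma>0$ is known, and the $\epsilon_i$ are independent standard normal variables. Their answer has several regimes, and their proof handles these by different constructions. The purpose of this paper is to obtain the same answer by a much shorter argument.

\subsection{The testing problem and its separation distances}

Write $\|\theta\|_0$ for the number of non-zero components of $\theta$ and $\bbB_0[k]:=\{\theta:\|\theta\|_0\leq k\}$. Order the components so that $|\theta_{(1)}|\geq\ldots\geq|\theta_{(n)}|$. The Euclidean distance from $\theta$ to $\bbB_0[k]$ then satisfies $d_2^2(\theta,\bbB_0[k])=\sum_{i>k}\theta_{(i)}^2$. Given integers $k\geq0$ and $1\leq\Delta\leq n-k$, the risk of a test $T$ at distance $\rho$ is
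\[
R(T;k,\Delta,\rho):=\sup_{\theta\in\bbB_0[k]}\P_\theta[T=1]+\sup_{\substack{\theta\in\bbB_0[k+\Delta]\\ d_2(\theta,\bbB_0[k])\geq\rho}}\P_\theta[T=0]\ ,
\]
and the minimax separation distance at risk $\gamma$ is
\[
\rho^*_\gamma[k,\Delta]:=\inf_T\,\sup\{\rho>0:\ R(T;k,\Delta,\rho)>\gamma\}\ .
\]
The rates of~\cite{CV} are expressed through the positive numbers $\psi_{k,q}$ given by
\begin{equation}\label{eq:psi}
\psi^2_{k,q}:=\begin{cases}
\log\big(1+\sqrt n/q\big)&\text{if }k\leq\sqrt n\ ,\\[6pt]
\dfrac{\log^2(1+k/q)}{\log(1+k/\sqrt n)}\wedge\log(1+k/q)&\text{if }k>\sqrt n\text{ and }q\leq k\ ,\\[12pt]
\dfrac{k}{q\log(1+k/\sqrt n)}&\text{if }k>\sqrt n\text{ and }q>k\ .
\end{cases}
\end{equation}
The main result of~\cite{CV} has three parts.\footnote{We use the numbering of the arXiv version of March 2017.} The squared distance $\rho^{*2}_\gamma[k,\Delta]$ is at least of order $\sigma^2\Delta\psi^2_{k,\Delta}$ (Theorem~1 there). A test that does not depend on $\Delta$ attains this order (Corollary~1). Finally, one estimator, which rarely exceeds $\|\theta\|_0$, attains it for all $k$ and $\Delta$ at once (Theorem~2).

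\subsection{Our contribution}

We prove all three parts, with the same range of parameters. Our test and estimator are simpler variants of those of~\cite{CV} and satisfy the same guarantees. There are three simplifications.
\begin{enumerate}
\item[(i)] \emph{Explicit priors.} In~\cite{CV}, measures with matching moments come from the Hahn--Banach and Riesz theorems and an extremal property of Chebyshev polynomials. We read them off one Lagrange interpolation formula.
\item[(ii)] \emph{One lower bound for all $k>\sqrt n$.} Under the i.i.d.\ priors of~\cite{CV}, the fluctuations of $\|\theta\|_0$ may exceed $\Delta$. Those priors are used for $32\sqrt{k\wedge(n-k)}\leq\Delta\leq k$, and the remaining cases need two other constructions and a series of reductions. We activate one coordinate in each of $k+\Delta$ blocks. The same computation then covers every $\Delta$ from $1$ to $n-k$, and a special case of the same lemma covers $k\leq\sqrt n$.
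\item[(iii)] \emph{One upper bound for testing and estimation.} In~\cite{CV}, three tests are tuned to $k$ and analyzed separately, and are then recalibrated and analyzed again for estimation. We merge the ``bulk'' and ``intermediary'' statistics into one family. None of our statistics or margins depends on $k$, so a single analysis suffices.
\end{enumerate}

\subsection{Related literature}

We know of no proof of the full result other than the original one. Later work treats neighboring questions, including sparsity testing in regression~\cite{CV2}, counting effects above a threshold~\cite{BVJ}, inference on the null distribution~\cite{KG,WCG} and tolerant testing~\cite{KMWB}. We record here where our ingredients come from.

\paragraph{Lower bounds.} The rate for $k\leq\sqrt n$ is that of signal detection~\cite{Baraud,CCT}. The use of priors with matching moments goes back to~\cite{LNS,JN}, and our bound on a $\chi^2$ divergence by a series of moment differences is a block version of a standard computation~\cite{CL,WY}. Priors with one spike per block are classical in sparse estimation~\cite{Johnstone}. Signed measures supported on perfect squares were used by \v{S}palek~\cite{Spalek}, following ideas of Buhrman and Szegedy, to bound the approximate degree of the OR function. The factorial estimate in Lemma~\ref{lem:lagrange} appears there. We shift the squares by a real parameter $b^2$, which lets one formula cover all the regimes with $k>\sqrt n$.

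\paragraph{Upper bounds.} Our counting statistic is that of Schweder and Spj{\o}tvoll~\cite{SS} and Storey~\cite{Storey}. Scanning over its threshold is the idea behind higher criticism~\cite{DJ} and the estimator of Meinshausen and Rice~\cite{MR}. Our Fourier statistics belong to the class introduced by Jin~\cite{Jin}, with weights chosen so that their expectations involve the Jackson kernels of approximation theory. From~\cite{CV} we take the plan of combining counting and Fourier statistics, the correspondence between tests and estimators, and the way of passing from bounds on single components to an $l_2$ bound.

\subsection{Notation and organization of the paper}

We write $x\lesssim y$ when $x\leq Cy$ for a constant $C$, and $x\asymp y$ when $x\lesssim y\lesssim x$. These constants are universal unless stated otherwise. We set $\sinc x:=\sin(x)/x$ and $\sinc0:=1$. Sections~\ref{sec:test} and~\ref{sec:est} contain the results on testing and on estimation, and Section~\ref{sec:disc} discusses their scope. The two theorems are proved in the Appendix, which uses no result from the works cited above.

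\section{Sparsity testing}\label{sec:test}

\subsection{Minimax lower bound}

\begin{thm}\label{thm:lower}
Let $k\geq0$ and $1\leq\Delta\leq n-k$ be integers. Define $a>0$ by
\[
a^2:=\begin{cases}\log\big(1+\frac{\sqrt n}{8\Delta}\big)&\text{if }k\leq\sqrt n\ ,\\[2pt] c\,\psi^2_{k,\Delta}&\text{if }k>\sqrt n\ ,\end{cases}
\]
where $c>0$ is a small enough universal constant. Then every test $T$ satisfies
\begin{equation}\label{eq:lower}
\sup_{\theta\in\bbB_0[k]}\P_\theta[T=1]+\sup_{\substack{\|\theta\|_0=k+\Delta\\ |\theta_{(k+\Delta)}|\geq\sigma a}}\P_\theta[T=0]>\frac12\ .
\end{equation}
In particular, $\rho^{*2}_\gamma[k,\Delta]\geq\sigma^2\Delta a^2$ for every $\gamma\leq1/2$.
\end{thm}

The last assertion is Theorem~1 of~\cite{CV}, including its explicit constant for $k\leq\sqrt n$. Since $\log(1+x/8)\geq\frac18\log(1+x)$, we have $a\gtrsim\psi_{k,\Delta}$ in both cases.

Let us describe the priors for $k>\sqrt n$. Both of them select one coordinate in each of $k+\Delta$ blocks. Under the alternative, every selected coordinate receives a non-zero value, so $\|\theta\|_0$ is not random. Under the null, the odds of receiving a non-zero value are at most $k$ to $10\Delta$. This gives $\|\theta\|_0\leq k$ with probability at least $3/4$, even when $\Delta=1$.

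\subsection{Minimax upper bound}

We use two families of statistics. Each statistic has an expectation of the form $\sum_ig(\theta_i/\sigma)$ with $g(0)=0$ and $0\leq g\leq1$, and therefore underestimates $\|\theta\|_0$ on average. An integer $m$ sets the accuracy, in the sense that $g\geq1-e^{-m}$ outside an explicit interval.

\subsubsection{Counting statistics}

For any integer $m\geq1$, let
\[
H_m:=n-\frac{\#\{i:\ |Y_i|\leq3\sigma\sqrt m\}}{\P[|\epsilon_1|\leq3\sqrt m]}\ .
\]
This statistic accurately counts the components larger than $6\sigma\sqrt m$ in absolute value.

\subsubsection{Fourier statistics}

For integers $1\leq m\leq\ell$, let $\omega_{\ell,m}$ be the distribution of the average of $2m$ independent uniform variables on $[-\sqrt\ell,\sqrt\ell]$, and let
\[
F_{\ell,m}:=n-\sum_{i=1}^n\int e^{\xi^2/2}\cos(\xi Y_i/\sigma)\,\omega_{\ell,m}(d\xi)\ .
\]
We have $\E\cos(\xi(u+\epsilon_1))=e^{-\xi^2/2}\cos(\xi u)$, and the characteristic function of $\omega_{\ell,m}$ is $u\mapsto\sinc^{2m}(\sqrt\ell u/(2m))$. Moreover, the $n$ integrals are independent and bounded by $e^{\ell/2}$ in absolute value. Hence
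\begin{equation}\label{eq:F}
\E_\theta F_{\ell,m}=\sum_{i=1}^n\Big[1-\sinc^{2m}\Big(\frac{\sqrt\ell\,\theta_i}{2m\sigma}\Big)\Big]\leq\|\theta\|_0\ ,\qquad\operatorname{Var}_\theta(F_{\ell,m})\leq ne^\ell\ .
\end{equation}
Compared with $H_m$, this statistic counts components down to the smaller size $6\sigma m/\sqrt\ell$, at the price of larger fluctuations. The case $m=1$ is the bulk statistic of~\cite{CV}. Larger values of $m$ replace their intermediary statistic.

\subsection{Combination of the statistics}

For $\alpha\in(0,1)$, put $\lambda_\alpha:=\sqrt{2/\alpha}$ and
\begin{equation}\label{eq:S}
S_\alpha:=\sup_{m\geq1}\big[H_m-\lambda_\alpha\sqrt n\,e^{-m}\big]\ \vee\sup_{1\leq m\leq\ell}\big[F_{\ell,m}-\lambda_\alpha\sqrt n\,e^{\ell}\big]\ ,
\end{equation}
where the second supremum runs over both $m$ and $\ell$. It is finite because $H_m\leq n$ and $F_{\ell,m}\leq2ne^{\ell/2}$.

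\begin{thm}\label{thm:upper}
Let $\alpha,\beta\in(0,1)$, $n\geq1$ and $\theta\in\bbR^n$. Then
\begin{equation}\label{eq:level}
\P_\theta\big[S_\alpha>\|\theta\|_0\big]<\alpha\ .
\end{equation}
Moreover, with probability larger than $1-\beta$, we have
\begin{equation}\label{eq:main}
\sum_{q=1}^{\Delta}\theta^2_{(k+q)}<C^2_{\alpha,\beta}\,\sigma^2\Delta\psi^2_{k,\Delta}
\end{equation}
simultaneously for all integers $k\geq S_\alpha\vee0$ and $1\leq\Delta\leq n-k$. The constant $C_{\alpha,\beta}>0$ depends only on $\alpha$ and $\beta$.
\end{thm}

The left-hand side of~\eqref{eq:main} is at least $\Delta\theta^2_{(k+\Delta)}$, and it equals $d_2^2(\theta,\bbB_0[k])$ when $\theta\in\bbB_0[k+\Delta]$. These two observations turn Theorem~\ref{thm:upper} into the testing guarantees of~\cite[Corollary~1]{CV}.

\begin{cor}\label{cor:test}
For $0\leq k<n$, the test $T_{\alpha,k}:=\ind\{S_\alpha>k\}$ has type I error probability less than $\alpha$ at every $\theta\in\bbB_0[k]$. It rejects with probability larger than $1-\beta$ if, for some $1\leq\Delta\leq n-k$, either
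\[
|\theta_{(k+\Delta)}|\geq C_{\alpha,\beta}\,\sigma\psi_{k,\Delta}\ ,
\]
or $\theta\in\bbB_0[k+\Delta]$ and $d_2^2(\theta,\bbB_0[k])\geq C^2_{\alpha,\beta}\sigma^2\Delta\psi^2_{k,\Delta}$. Consequently, for $0<\gamma\leq1/2$ and with constants depending only on $\gamma$,
\[
\rho^{*2}_\gamma[k,\Delta]\asymp\sigma^2\Delta\psi^2_{k,\Delta}\ .
\]
\end{cor}

\begin{proof}
The level is given by~\eqref{eq:level}. Either condition contradicts~\eqref{eq:main}, so $S_\alpha>k$ on the event of Theorem~\ref{thm:upper}. For the last claim, take $\alpha=\beta=\gamma/2$ and use Theorem~\ref{thm:lower}.
\end{proof}

\section{Sparsity estimation}\label{sec:est}

All the tests $T_{\alpha,k}$ compare the same statistic with $k$, so no correction for multiplicity is needed. We estimate $\|\theta\|_0$ by
\[
\widehat k:=n\wedge\lceil S_\alpha\vee0\rceil\ .
\]
This estimator has the guarantees of~\cite[Theorem~2]{CV}.

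\begin{cor}\label{cor:est}
For every $\theta\in\bbR^n$, we have $\P_\theta[\widehat k>\|\theta\|_0]<\alpha$. For every $\beta\in(0,1)$, with probability larger than $1-\beta$,
\begin{align}
|\theta_{(\widehat k+q)}|&\leq C_{\alpha,\beta}\,\sigma\psi_{\widehat k,q}\qquad\text{for all }q=1,\ldots,n-\widehat k\ ,\label{eq:est1}\\
d_2^2(\theta,\bbB_0[\widehat k])&\leq C^2_{\alpha,\beta}\,\sigma^2\widehat\Delta\,\psi^2_{\widehat k,\widehat\Delta}\qquad\text{where }\widehat\Delta:=(\|\theta\|_0-\widehat k)_+\ .\label{eq:est2}
\end{align}
The right-hand side of~\eqref{eq:est2} is read as $0$ when $\widehat\Delta=0$.
\end{cor}

\begin{proof}
The first claim follows from~\eqref{eq:level}. If $\widehat\Delta=0$, the left-hand sides of~\eqref{eq:est1} and~\eqref{eq:est2} vanish. Otherwise $\widehat k<n$, so $\widehat k\geq S_\alpha\vee0$. We then apply~\eqref{eq:main} with $k=\widehat k$, first for $\Delta=q$ and then for $\Delta=\widehat\Delta$.
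\end{proof}

Both bounds are optimal up to constants. Indeed, let $\alpha+\beta\leq1/2$ and let $\widetilde k$ be any estimator such that $\P_\theta[\widetilde k>\|\theta\|_0]\leq\alpha$ for all $\theta$. Applying~\eqref{eq:lower} to the test $\ind\{\widetilde k>k\}$ gives a vector $\theta$ with $\|\theta\|_0=k+\Delta$ and $|\theta_{(k+\Delta)}|\gtrsim\sigma\psi_{k,\Delta}$ for which $\P_\theta[\widetilde k\leq k]>\beta$.

\medskip
\noindent{\bf Remark.} Only $O(\log^2(2n)+\log(1/\alpha))$ terms of~\eqref{eq:S} are needed to compute $\widehat k$. The Fourier terms with $\ell\geq\log(4n)$ are negative. Once $ne^{-4m}+\lambda_\alpha\sqrt ne^{-m}<1$, the $m$-th counting term rounds up to $\#\{i:|Y_i|>3\sigma\sqrt m\}$, which does not increase with $m$.

\section{Discussion}\label{sec:disc}

As in the statements of~\cite{CV}, the constant $C_{\alpha,\beta}$ is left unspecified. Our use of Chebyshev's inequality makes it polynomial in $1/\alpha$ and $1/\beta$. Exponential inequalities, as used in~\cite{CV}, are preferable for very small error probabilities.

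The paper~\cite{CV} also extends the testing results to an unknown noise level, where the rates are different. We do not treat that extension. The identity~\eqref{eq:F} depends on knowing $\sigma$ exactly.

\appendix

\section{A single formula for the rate}

After rescaling, we take $\sigma=1$ throughout the Appendix. Given $k$, define for any real $q>0$
\[
K:=k\vee\sqrt n\ ,\qquad L:=\log(1+K/\sqrt n)\geq\log2\ ,\qquad r_q:=\arsinh\sqrt{K/q}\ .
\]
Then
\begin{equation}\label{eq:rate}
\psi^2_{k,q}\asymp\frac{r_q^2}{L+r_q}\ .
\end{equation}
Indeed, if $q\leq K$, then $r_q\asymp\log(1+K/q)\gtrsim1$ and the right-hand side is of order $(r_q^2/L)\wedge r_q$. If $q>K$, then $r_q\asymp\sqrt{K/q}\lesssim L$ and the right-hand side is of order $K/(qL)$. This matches~\eqref{eq:psi} for $k>\sqrt n$. For $k\leq\sqrt n$ we have $L=\log2$, and in both cases the order is $\log(1+\sqrt n/q)$.

\section{Proof of the lower bound}

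We rely on two lemmas, which are proved at the end of this section.

\begin{lem}\label{lem:lagrange}
For any real $b>0$ and any integer $m\geq1$, there are random variables $Z_0\in[0,b^2+m^2]$ and $Z_1\in[b^2,b^2+m^2]$ such that
\[
\E Z_0^j=\E Z_1^j\quad\text{for }j=1,\ldots,m\ ,\qquad\text{and}\qquad\P[Z_0\neq0]\leq\tanh^2(\pi b/2)\ .
\]
\end{lem}

Given integers $1\leq s\leq n'$ and a random variable $X$, the \emph{block prior} on $\bbR^{n'}$ is defined as follows. Fix $s$ disjoint blocks of $\lfloor n'/s\rfloor$ coordinates. Independently in each block, choose one coordinate uniformly and assign to it an independent copy of $X$. Set all other coordinates to zero. We write $\chi^2(\bQ_1,\bQ_0):=\int(d\bQ_1-d\bQ_0)^2/d\bQ_0$.

\begin{lem}\label{lem:block}
Let $X_0$ and $X_1$ be bounded symmetric random variables with $|X_0|\leq M$. Let $\bQ_0$ and $\bQ_1$ be the marginal distributions of $Y\in\bbR^{n'}$ under the corresponding block priors. Then
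\[
\log\big(1+\chi^2(\bQ_1,\bQ_0)\big)\leq\frac{2s^2}{n'}\,e^{M^2/2}D\ ,\qquad\text{where}\quad D:=\sum_{j\geq1}\frac{(\E X_1^j-\E X_0^j)^2}{j!}\ .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every $\theta$ in the second supremum of~\eqref{eq:lower} satisfies $d_2^2(\theta,\bbB_0[k])\geq\Delta a^2$, so it suffices to prove~\eqref{eq:lower}.

\medskip
\noindent{\bf Step 1: Le Cam's method.} We shall construct priors $\pi_0$ and $\pi_1$ on $\bbR^n$, with $\pi_1$ supported on the set in that supremum, whose marginals $\bQ_0$ and $\bQ_1$ satisfy
\begin{equation}\label{eq:goal}
\pi_0\big[\|\theta\|_0>k\big]\leq\frac14\ ,\qquad\log\big(1+\chi^2(\bQ_1,\bQ_0)\big)\leq\frac15\ .
\end{equation}
The total variation distance is at most $\frac12\sqrt{\chi^2}$, so the left-hand side of~\eqref{eq:lower} is then at least
\[
\bQ_0[T=1]-\tfrac14+\bQ_1[T=0]\geq\tfrac34-\tfrac12\sqrt{e^{1/5}-1}>\tfrac12\ .
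\]

\noindent{\bf Step 2: The case $k\leq\sqrt n$.} Since $k$ is an integer smaller than $n$, we have $n':=n-k\geq n/2$. Under both priors, set the first $k$ coordinates equal to $a$. They do not affect the $\chi^2$ divergence. On the other $n'$ coordinates, use the block priors with $s=\Delta$, $X_0=0$, and $X_1$ uniform on $\{-a,a\}$. Then $\pi_0$ is supported on $\bbB_0[k]$ and $\pi_1$ has the required support. With $u:=\sqrt n/(8\Delta)=e^{a^2}-1$, we have
\[
D=\cosh(a^2)-1=\frac{u^2}{2(1+u)}\leq\frac{u^2}{2}\ .
\]
Lemma~\ref{lem:block} with $M=0$ gives $\log(1+\chi^2)\leq2\Delta^2u^2/n=1/32$, which proves~\eqref{eq:goal}.

\medskip
\noindent{\bf Step 3: Construction of the priors for $k>\sqrt n$.} Set
\[
b:=\frac2\pi\arsinh\sqrt{\frac{k}{10\Delta}}\ ,\qquad p:=\tanh^2\Big(\frac{\pi b}{2}\Big)=\frac{k}{k+10\Delta}\ ,\qquad m:=\Big\lceil b+\log\frac{10k^2}{n}\Big\rceil\ .
\]
Take $Z_0$ and $Z_1$ from Lemma~\ref{lem:lagrange}, and let $X_i$ be $\sqrt{Z_i/(8m)}$ multiplied by an independent uniform sign. Let $\pi_0$ and $\pi_1$ be the corresponding block priors with $n'=n$ and $s=k+\Delta$.

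Concavity of $\arsinh$ on $[0,\infty)$ gives $r_\Delta/5\leq b\leq r_\Delta$, and hence $m\leq r_\Delta+2L+4$. By~\eqref{eq:rate},
\[
X_1^2\geq\frac{b^2}{8m}\gtrsim\frac{r_\Delta^2}{L+r_\Delta}\asymp\psi^2_{k,\Delta}\ ,
\]
so $\pi_1$ has the required support if $c$ is small enough. Under $\pi_0$, the variable $\|\theta\|_0$ is stochastically smaller than a binomial variable with parameters $(s,p)$. Since $k-sp=9k\Delta/(k+10\Delta)>0$, Chebyshev's inequality yields
\[
\pi_0\big[\|\theta\|_0>k\big]\leq\frac{sp(1-p)}{(k-sp)^2}=\frac{10(k+\Delta)}{81k\Delta}\leq\frac{20}{81}<\frac14\ .
\]

\noindent{\bf Step 4: Control of the $\chi^2$ divergence.} As $b\leq m$, both $X_0^2$ and $X_1^2$ are at most $M^2:=m/4$. The odd moments of $X_0$ and $X_1$ vanish, and their even moments agree up to order $2m$. In particular their second moments agree, so that for $i=0,1$ and every even $j\geq2$,
\[
0\leq\E X_i^j\leq M^{j-2}\E X_i^2=M^{j-2}\E X_0^2\leq pM^j\ .
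\]
It follows that
\[
e^{M^2/2}D\leq p^2e^{M^2/2}\sum_{j>2m}\frac{M^{2j}}{j!}\leq p^2e^{M^2/2-2m}\sum_{j\geq0}\frac{(eM^2)^j}{j!}=p^2e^{(e+1/2)m/4-2m}\leq p^2e^{-m}\ .
\]
Since $sp\leq k$, Lemma~\ref{lem:block} gives $\log(1+\chi^2)\leq2k^2e^{-m}/n\leq1/5$. This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lagrange}]
Let $z_j:=b^2+j^2$ for $j=0,\ldots,m$. By Lagrange interpolation, every polynomial $P$ of degree at most $m$ satisfies
\begin{equation}\label{eq:lagrange}
P(0)=\sum_{j=0}^mw_jP(z_j)\ ,\qquad\text{where}\quad w_j:=\prod_{\substack{0\leq i\leq m\\ i\neq j}}\frac{b^2+i^2}{i^2-j^2}\ .
\end{equation}
The sign of $w_j$ is $(-1)^j$. Put $W:=\sum_{j\text{ odd}}|w_j|$, and let $Z_0$ and $Z_1$ have the respective distributions
\[
\frac{1}{1+W}\Big(\delta_0+\sum_{j\text{ odd}}|w_j|\delta_{z_j}\Big)\qquad\text{and}\qquad\frac{1}{1+W}\sum_{j\text{ even}}w_j\delta_{z_j}\ .
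\]
By~\eqref{eq:lagrange}, these are probability measures with the same first $m$ moments. For $j\geq1$,
\[
\prod_{i\neq j}|i-j|\,(i+j)=j!\,(m-j)!\cdot\frac{(m+j)!}{2j\,(j-1)!}=\frac{(m-j)!\,(m+j)!}{2}\geq\frac{(m!)^2}{2}\ .
\]
The partial fraction expansion of $\tanh$ and Euler's product for $\sinh$ therefore give
\[
W\leq\Big(\sum_{j=1,3,5,\ldots}\frac{2b^2}{b^2+j^2}\Big)\prod_{i\geq1}\Big(1+\frac{b^2}{i^2}\Big)=\frac{\pi b}{2}\tanh\Big(\frac{\pi b}{2}\Big)\cdot\frac{\sinh(\pi b)}{\pi b}=\sinh^2\Big(\frac{\pi b}{2}\Big)\ .
\]
Hence $\P[Z_0\neq0]=W/(1+W)\leq\tanh^2(\pi b/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $B:=\lfloor n'/s\rfloor\geq n'/(2s)$ and $h_i(y):=\E e^{X_iy-X_i^2/2}$. Under $\bQ_i$, the density of one block with respect to the standard normal distribution on $\bbR^B$ is $B^{-1}\sum_{t=1}^Bh_i(y_t)$. By symmetry,
\[
h_0(y)=\E\big[e^{-X_0^2/2}\cosh(X_0y)\big]\geq e^{-M^2/2}\ .
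\]
The variables $(h_1-h_0)(\epsilon_t)$ are independent and centered. Their variance is $D$, because
\[
\E\big[e^{u\epsilon_1-u^2/2}\,e^{v\epsilon_1-v^2/2}\big]=e^{uv}=\sum_{j\geq0}\frac{u^jv^j}{j!}\ .
\]
The $\chi^2$ divergence for one block is thus at most
\[
e^{M^2/2}\,\E\Big[\Big(\frac1B\sum_{t=1}^B(h_1-h_0)(\epsilon_t)\Big)^2\Big]=\frac{e^{M^2/2}D}{B}\ .
\]
Since $1+\chi^2$ is multiplicative over the $s$ independent blocks, $\log(1+\chi^2(\bQ_1,\bQ_0))\leq se^{M^2/2}D/B$.
\end{proof}

\section{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In this proof, the constants in $\lesssim$ may depend on $\alpha$ and $\beta$. Let $N(t):=\#\{i:|\theta_i|>t\}$.

\medskip
\noindent{\bf Step 1: Deviations and level.} Fix $m\geq1$. Set $t:=3\sqrt m$, $p:=\P[|\epsilon_1|>t]\leq e^{-9m/2}$ and $\eta:=p/(1-p)\leq e^{-4m}$. Then
\[
H_m=\sum_{i=1}^nf(Y_i)\ ,\qquad\text{where}\quad f(y):=\begin{cases}1&\text{if }|y|>t\ ,\\-\eta&\text{if }|y|\leq t\ .\end{cases}
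\]
The variables $f(\epsilon_i)$ are centered with variance $\eta$. Since $f\leq1$,
\[
H_m\leq\|\theta\|_0+\sum_{i:\,\theta_i=0}f(\epsilon_i)\ .
\]
For a bound in the other direction, note that if $|\theta_i|>2t$, then $|Y_i|>t$ or $|\epsilon_i|>t$, so that $f(Y_i)\geq1-\eta-f(\epsilon_i)$. For any other $i$, the variable $f(Y_i)$ is stochastically larger than $f(\epsilon_i)$, because $u\mapsto\P[|u+\epsilon_i|\leq t]$ is maximal at $0$. By independence, $H_m$ is stochastically larger than
\[
(1-\eta)N(2t)-\sum_{i:\,|\theta_i|>2t}f(\epsilon_i)+\sum_{i:\,|\theta_i|\leq2t}f(\epsilon_i)\ .
\]
In both bounds, the random part is centered with variance at most $ne^{-4m}$. Chebyshev's inequality, applied to these parts and to $F_{\ell,m}$ through~\eqref{eq:F}, gives for any $\lambda>0$
\begin{align*}
\P_\theta\big[H_m>\|\theta\|_0+\lambda\sqrt n\,e^{-m}\big]&\leq e^{-2m}/\lambda^2\ ,\\
\P_\theta\big[H_m<(1-e^{-m})N(6\sqrt m)-\lambda\sqrt n\,e^{-m}\big]&\leq e^{-2m}/\lambda^2\ ,\\
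\P_\theta\big[|F_{\ell,m}-\E_\theta F_{\ell,m}|>\lambda\sqrt n\,e^{\ell}\big]&\leq e^{-\ell}/\lambda^2\ .
\end{align*}
We have $\sum_{m\geq1}e^{-2m}+\sum_{\ell\geq1}\ell e^{-\ell}<2$ and $\E_\theta F_{\ell,m}\leq\|\theta\|_0$. A union bound with $\lambda=\lambda_\alpha$ therefore proves~\eqref{eq:level}. With $\lambda=\lambda_\beta$, it shows that with probability larger than $1-\beta$,
\begin{equation}\label{eq:event}
H_m\geq(1-e^{-m})N(6\sqrt m)-\lambda_\beta\sqrt n\,e^{-m}\ ,\qquad F_{\ell,m}\geq\E_\theta F_{\ell,m}-\lambda_\beta\sqrt n\,e^\ell
\end{equation}
for all $1\leq m\leq\ell$. The rest of the proof is deterministic. We assume~\eqref{eq:event} and fix integers $k\geq S_\alpha\vee0$ and $1\leq\Delta\leq n-k$.

\medskip
\noindent{\bf Step 2: Bound on each component.} Put $\lambda:=\lambda_\alpha+\lambda_\beta$ and $\ell:=\lceil L/2\rceil$. Then $e^{2\ell}\leq e^2(1+K/\sqrt n)\leq15K/\sqrt n$, that is, $\sqrt n\,e^\ell\leq15Ke^{-\ell}$. Combining $S_\alpha\leq k$ with~\eqref{eq:event} and~\eqref{eq:F}, we obtain
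\begin{align}
\sum_{i=1}^n\Big[1-\sinc^{2m}\Big(\frac{\sqrt\ell\,\theta_i}{2m}\Big)\Big]&\leq k+15\lambda Ke^{-m}&&\text{for }m\leq\ell\ ,\label{eq:small}\\
(1-e^{-m})N(6\sqrt m)&\leq k+\lambda Ke^{-m}&&\text{for }m>\ell\ .\nonumber
\end{align}
The terms of the sum in~\eqref{eq:small} are nonnegative. Those with $|\theta_i|>6m/\sqrt\ell$ are at least $1-e^{-m}$, since $|\sinc x|\leq1/|x|$. Setting $\tau_m:=6m/\sqrt{\ell\vee m}$, we thus have $(1-e^{-m})N(\tau_m)\leq k+15\lambda Ke^{-m}$ in both cases. As $k\leq K$, this implies
\[
N(\tau_m)\leq k+\frac{AK}{e^m-1}\qquad\text{for all }m\geq1\ ,\qquad\text{where }A:=1+15\lambda\ .
\]
Given $1\leq q\leq n-k$, let $m$ be the smallest integer larger than $\log(1+AK/q)$. Then $N(\tau_m)<k+q$, which means that $|\theta_{(k+q)}|\leq\tau_m$. Moreover $m\lesssim1+r_q$, because $1+K/q=\cosh^2r_q\leq e^{2r_q}$. Since $x\mapsto x^2/(L+x)$ is increasing on $[0,\infty)$, we conclude that
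\begin{equation}\label{eq:component}
\theta^2_{(k+q)}\leq\tau_m^2\lesssim\frac{m^2}{L+m}\lesssim\frac{(1+r_q)^2}{L+r_q}\ .
\end{equation}

\noindent{\bf Step 3: Summation.} Let $J:=\Delta\wedge K$. For $1\leq q\leq J$, the formula $\arsinh x=\log(x+\sqrt{1+x^2})$ gives
\[
\arsinh1\leq r_J\leq r_q\leq r_J+\tfrac12\log(J/q)\ .
\]
Hence $1+r_q\lesssim r_J\log(eJ/q)$, and~\eqref{eq:component} yields
\begin{equation}\label{eq:sum}
\sum_{1\leq q\leq J}\theta^2_{(k+q)}\lesssim\frac{r_J^2}{L+r_J}\int_0^J\log^2\Big(\frac{eJ}{x}\Big)dx=\frac{5Jr_J^2}{L+r_J}\ .
\end{equation}
By~\eqref{eq:rate}, this proves~\eqref{eq:main} when $\Delta\leq K$.

If $\Delta>K$, then $J=K$ and the right-hand side of~\eqref{eq:sum} is at most $5K/L$. For $q>K$, inequality~\eqref{eq:component} gives $L\theta^2_{(k+q)}\lesssim1$. Using $1-\sinc^2x\gtrsim x^2\wedge1$ and~\eqref{eq:small} with $m=1$, we get
\[
\sum_{K<q\leq\Delta}L\theta^2_{(k+q)}\lesssim\sum_{i=1}^n\big[(L\theta_i^2)\wedge1\big]\lesssim\sum_{i=1}^n\Big[1-\sinc^2\Big(\frac{\sqrt\ell\,\theta_i}{2}\Big)\Big]\lesssim K\ .
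\]
Altogether $\sum_{q=1}^\Delta\theta^2_{(k+q)}\lesssim K/L\asymp\Delta\psi^2_{k,\Delta}$, which proves~\eqref{eq:main} in this case too.
\end{proof}

\end{document}
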